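# Quadratic limit laws for dissociated arrays and diagonally mixing random fields, with an application to local linear M-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** An array indexed by pairs is dissociated if groups of entries with no index in common are independent. Suppose that its squared entries and squared row sums have a stochastically bounded total, to which each single row contributes negligibly. We prove that every limit law of the centred sum is then that of a Gaussian polynomial of degree at most two. Neither exchangeability nor moments are assumed, and dissociation need only hold asymptotically. Under additional second moment conditions, the sum is asymptotically normal if and only if the spectral norm of the array tends to zero, and we give confidence sets that are valid under every nondegenerate limit. We then consider stationary fields on $\mathbf Z^2$ that are strongly mixing, at any rate, between sets far apart in both coordinates. If the covariances are summable and the squared normalized line sums are uniformly integrable, the weighted sums converge to a Brownian sheet plus a series of products of Brownian motions. Under regularity conditions on the loss, this yields the limit distribution of the local linear M-estimator.

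**Keywords** Dissociated random variables · Gaussian chaos · Local linear M-estimator · Strongly mixing random fields · Two-way clustering

## 1 Introduction

Lattice data are often dependent along whole lines. A scanner leaves stripes in an image, a field trial has row and column effects, and a panel has unit and period effects. The usual central limit theorems for random fields exclude this. Those of Bolthausen (1982), Bradley (1992) and Bradley and Tone (2017), for instance, require the dependence to fade in every direction.

For $\mathbf n=(n_1,n_2)$ write $|\mathbf n|=n_1n_2$ and $\mathbf i/\mathbf n=(i_1/n_1,i_2/n_2)$, and consider the fixed-design model

$$Y_{\mathbf i}=m(\mathbf i/\mathbf n)+\varepsilon_{\mathbf i},\qquad 1\le i_k\le n_k,\quad k=1,2.\tag{1.1}$$

Chen and Zhang (2009) studied the local linear M-estimator of $m$ under strongly mixing errors. Their proof of asymptotic normality uses a central limit theorem, Lemma B of their appendix, that would reach much further, because its dependence condition involves only rectangles placed diagonally to one another. That lemma is false as stated (Example 3.1), although the normal limit they need does hold under their stronger assumptions (Remark 3.1). This raises the question of which limit laws are possible when independence is available only in diagonal directions.

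The underlying structure is classical. McGinley and Sibson (1975) called an array *dissociated* if groups of entries sharing no index are independent. It is also the assumption behind two-way cluster-robust standard errors (Cameron et al. 2011). Sufficient conditions for a normal limit were given by Silverman (1976) for exchangeable arrays, and by Barbour and Eagleson (1985), Tabord-Meehan (2019) and Yap (2025) without exchangeability.

Non-normal limits are well understood when the array is built from independent latent variables. These are given in the case of U-statistics, and they are supplied by a representation theorem in the exchangeable case (Aldous 1981; Kallenberg 2005). In the latter setting Menzel (2021) obtained Gaussian chaos limits, and he and Davezies et al. (2025) developed inference that allows for them. To our knowledge, the limit laws have not been determined without such a representation. For stationary fields, the closest results concern martingale differences; see Wang and Woodroofe (2013), Volný (2015) and Giraudo et al. (2024).

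We determine these laws for arrays with two indices. A classical theorem of Lévy and Khintchine says that sums of independent variables whose largest term is negligible can only have normal limits. Our main theorem is its counterpart for dissociated arrays, where the limits are Gaussian polynomials of degree at most two. From it we derive a criterion for normality, confidence sets, and a limit theorem for stationary fields.

The proof splits the indices into two random halves, a device used for moment inequalities by Bradley (1992) and Bryc and Smoleński (1993). Each half sees the spectrum of the whole array, together with a noisy version of the position of the vector of row sums relative to the eigenspaces. Independence of the halves then gives a functional equation, in the spirit of Kac's (1939) characterization of the normal law. Its solutions are the noncentral chi-square laws.

Let $\alpha(\mathcal A,\mathcal A')=\sup|P(E\cap E')-P(E)P(E')|$ over $E\in\mathcal A$ and $E'\in\mathcal A'$. For a field on $\mathbf Z^2$, let $\mathcal B(\Lambda)$ be the $\sigma$-field generated by its values on $\Lambda$, and put

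$$\varphi_\times(k)=\sup\{\alpha(\mathcal B(I\times J),\mathcal B(I'\times J')):\ d(I,I')\ge k,\ d(J,J')\ge k\},\tag{1.2}$$

where $I,I',J,J'\subset\mathbf Z$. We call the field *diagonally mixing* if $\varphi_\times(k)\to0$. This is the mixing condition of Chen and Zhang with the Euclidean distance replaced by $\min_k|i_k-j_k|$. It places no restriction on the dependence within a row or a column.

Section 2 contains the assumptions and Sect. 3 the results. The proofs are in Sect. 4, and three known tools are recorded in the Appendix.

## 2 Arrays, the local linear M-estimator and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_i$, and $C$ is a constant that may change from line to line.

Let $A=A_n$ be a random symmetric $N_n\times N_n$ matrix with zero diagonal. Suppressing $n$, put

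$$S=\sum_{i<j}A_{ij},\qquad R=A\mathbf 1,\qquad d_i^2=R_i^2+|Ae_i|^2,\qquad \widehat V=|R|^2-\tfrac12\|A\|_2^2 .$$

A rectangular array $M$ is identified with $A=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Then $S$ is the sum of the entries of $M$, the nonzero eigenvalues of $A$ are the nonzero singular values of $M$ with both signs, and $\widehat V$ is the two-way cluster-robust variance estimator.

**(A1)** $\alpha_n:=\max_I\alpha(\sigma(A_{ij}:i,j\in I),\sigma(A_{ij}:i,j\notin I))\to0$.

**(A2)** $\sum_id_i^2=O_P(1)$ and $\max_id_i=o_P(1)$.

**(A3)** $EA=0$, $ES^2+\sum_iEd_i^2=O(1)$ and $\|E(A^2+RR^\top)\|\to0$.

The next three conditions concern a strictly stationary real field $\{X_{ij}\}$.

**(A4)** The field is diagonally mixing.

**(A5)** $EX_{00}=0$ and $\sum_{i,j}|EX_{00}X_{ij}|<\infty$. We put $v^2=\sum_{i,j}EX_{00}X_{ij}$.

**(A6)** The sequences $n^{-1}(\sum_{j=1}^nX_{0j})^2$ and $n^{-1}(\sum_{i=1}^nX_{i0})^2$ are uniformly integrable.

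Finally, in model (1.1) with strictly stationary errors, fix $\mathbf x_0\in(0,1)^2$. Put $\mathbf u_{\mathbf i}=(\mathbf i/\mathbf n-\mathbf x_0)/h$ and $\mathbf z(\mathbf u)=(1,\mathbf u^\top)^\top$. The local linear M-estimator $\widehat{\mathbf r}$ of $\mathbf r_0=(m(\mathbf x_0),h\,m'(\mathbf x_0)^\top)^\top$ is any measurable minimizer of

$$\sum_{\mathbf i}\rho\big(Y_{\mathbf i}-\mathbf r^\top\mathbf z(\mathbf u_{\mathbf i})\big)K(\mathbf u_{\mathbf i}).\tag{2.1}$$

**(A7)** $m$ is twice continuously differentiable near $\mathbf x_0$, and $K$ is a bounded, compactly supported, Riemann integrable probability density. Also $n_1\asymp n_2$, $n_kh\to\infty$ and $|\mathbf n|h^6=O(1)$.

**(A8)** $\rho$ is convex, $\psi$ is a nondecreasing version of its derivative, and $E\psi(\varepsilon_{\mathbf 0}+t)=\mu t+o(t)$ as $t\to0$, with $\mu>0$.

**(A9)** Let $D_{\mathbf i}(t)=\psi(\varepsilon_{\mathbf i}+t)-\psi(\varepsilon_{\mathbf i}-t)$. As $t\downarrow0$, we have $ED_{\mathbf 0}(t)^2\to0$, and $ED_{\mathbf 0}(t)D_{\mathbf i}(t)=o(t)$ uniformly over $\mathbf i\ne\mathbf 0$ on the two axes.

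*Remark 2.1* Dissociation means $\alpha_n=0$. For centred entries, (A3) holds if the numbers $\sum_{j,k,l}|EA_{ij}A_{kl}|$ have a bounded sum over $i$ and tend to zero uniformly in $i$. Condition (A9) holds for every Lipschitz $\psi$, which covers least squares and Huber's loss. It holds for quantile losses if $\varepsilon_{\mathbf 0}$ has no atom at zero and pairs of errors on a line have uniformly bounded joint densities.

*Remark 2.2* Neither half of (A2) can be dropped from Theorem 3.1. Without the second half, independent entries give Poisson limits. Without the first, every law occurs. To see this, let $G$ be a centred Gaussian $n\times n$ array with

$$n^2EG_{ij}G_{kl}=1_{\{i=k,\,j=l\}}-(1_{\{i=k\}}+1_{\{j=l\}})/(2n).$$

It is dissociated and sums to zero. For any variable $\Theta$ independent of $G$, the array $n^{1/4}G_{ij}+\Theta/n^2$ has sum $\Theta$ and satisfies $\max d_i=o_P(1)$. Given $\Theta$, two complementary subarrays are independent. One of them has at most $n$ rows and columns in total, and its conditional law is within $C|\Theta|n^{-1/4}$ of a fixed law in total variation. Hence (A1) holds.

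## 3 Main results

Consider the variables

$$c+\sigma Z_0+\frac12\sum_ja_j(Q_j-r_j-\delta_j).\tag{3.1}$$

Here $Z_0,Q_1,Q_2,\dots$ are independent, $Z_0$ is standard normal, and $Q_j$ is chi-square with $r_j\in\mathbf N$ degrees of freedom and noncentrality $\delta_j\ge0$. The $a_j$ are distinct and nonzero, $|a_1|\ge|a_2|\ge\cdots$, and $\sum a_j^2(r_j+\delta_j)<\infty$. The sum may be empty, in which case we set $a_1=0$. These are exactly the laws of polynomials of degree at most two in a Gaussian sequence.

**Theorem 3.1** *Under* (A1) *and* (A2), *the sequence $S-\operatorname{med}S$ is tight, and each of its limit laws has the form* (3.1). *Conversely, every law* (3.1) *is the limit of $S$ for some dissociated arrays satisfying* (A2).

Under (A3) the coefficients can be read from the data.

**Theorem 3.2** *Assume* (A1)–(A3). *Every subsequence has a further subsequence along which the following hold, for some law* (3.1) *with $c=0$.*

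(i) *For each $j$, exactly $r_j$ eigenvalues of $A$ converge in probability to $a_j$, and there are no other nonzero limits. In particular $\|A\|\to|a_1|$ in probability.*

(ii) *Let $\Pi_j$ be the spectral projection for these $r_j$ eigenvalues. Jointly in distribution, $S$ converges to* (3.1) *and*

$$a_j^{-2}|\Pi_jR|^2\to Q_j,\qquad \widehat V\to\sigma^2+\sum_ja_j^2(Q_j-r_j/2).$$

*The limit law determines the pairs $(a_j,r_j)$. Consequently, the following are equivalent: all limit laws of $S$ are normal, possibly degenerate; $\|A\|=o_P(1)$; $\widehat V-\operatorname{med}\widehat V=o_P(1)$.*

The usual confidence interval can therefore be repaired by adding a multiple of the spectral norm.

**Theorem 3.3** *Let $0<\gamma<1$ and $z=\Phi^{-1}(1-\gamma/2)$. There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. If* (A1)–(A3) *hold and no subsequence of $S$ tends to zero in probability, then*

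$$\liminf_nP\Big(|S|\le z\,\widehat V_+^{1/2}+C_\gamma\|A\|\Big)\ge1-\gamma .\tag{3.2}$$

*If $\|A\|=o_P(1)$, the probability tends to $1-\gamma$.*

The event in (3.2) is unchanged when $A$ is rescaled. For observations with a common mean $\theta$, applying it to the observations minus $\theta$ gives a confidence set that needs no knowledge of the rate of convergence. We do not optimize $C_\gamma$.

We turn to stationary fields. For a bounded, compactly supported, Riemann integrable $w$ on $\mathbf R^2$ and $\mathbf b=(b_1,b_2)$, let

$$S_{\mathbf b}(w)=(b_1b_2)^{-1/2}\sum_{i,j}w(i/b_1,j/b_2)X_{ij}.$$

**Theorem 3.4** *Under* (A4)–(A6) *there are constants $\sigma\ge0$ and $\lambda_1\ge\lambda_2\ge\cdots\ge0$ with $\sigma^2+\sum\lambda_k^2=v^2$ such that, as $\min(b_1,b_2)\to\infty$,*

$$S_{\mathbf b}(w)\xrightarrow{d}\mathcal X(w):=\sigma\int w\,dW+\sum_k\lambda_k\iint w(s,t)\,dB_k(s)\,dB_k'(t),\tag{3.3}$$

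*jointly for finitely many $w$. Here the Brownian sheet $W$ and the Brownian motions $B_k,B_k'$ are all independent. If the shift along one of the two axes is ergodic, then all $\lambda_k$ vanish.*

**Theorem 3.5** *Assume* (A7)–(A9). *Suppose that $\{\varepsilon_{\mathbf i}\}$ satisfies* (A4) *and that $X_{\mathbf i}=\psi(\varepsilon_{\mathbf i})$ satisfies* (A5) *and* (A6). *Then*

$$\sqrt{|\mathbf n|h^2}\,\Big(\widehat{\mathbf r}-\mathbf r_0-\tfrac12h^2\mathbf U^{-1}\mathbf M\Big)\xrightarrow{d}\mu^{-1}\mathbf U^{-1}\mathcal X(K\mathbf z),$$

*where $\mathbf U=\int K\mathbf z\mathbf z^\top d\mathbf u$ and $\mathbf M=\int\mathbf u^\top m''(\mathbf x_0)\mathbf u\,K\mathbf z\,d\mathbf u$.*

*Remark 3.1* Every $\sigma$ and every square summable $(\lambda_k)$ occur in (3.3): take $X_{ij}=\sigma\zeta_{ij}+\sum_k\lambda_k\xi_{ik}\eta_{jk}$ with independent standard normal variables. Under the assumptions of Chen and Zhang (2009), both shifts are ergodic. Also (A6) holds, because the line sums obey the central limit theorem with converging variances. Theorem 3.4 thus supplies the normal limit for which they invoked Lemma B.

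*Example 3.1* Let $X_{ij}=\xi_i\eta_j$ with independent random signs. The normalized sums converge to a product of two independent normal variables, as noted by Wang and Woodroofe (2013). The entries are bounded and uncorrelated, so conditions (a), (b) and (d) of Lemma B in Chen and Zhang (2009) hold. Two distinct rectangles in its condition (c) either share no row and no column, or are disjoint parts of one line. In both cases their sums are independent. So all the hypotheses of that lemma hold, and its conclusion fails.

*Example 3.2* Let $\varepsilon_{ij}=\xi_i\eta_j|\zeta_{ij}|$, with signs as above and independent standard normal $\zeta_{ij}$. Every row and every column is an i.i.d. normal sequence. For odd $\psi$ we have $\lambda_1=E\psi(|\zeta_{00}|)$, $\lambda_2=0$ and $\sigma^2=\operatorname{Var}\psi(|\zeta_{00}|)$. Take $\rho(t)=|t|$ and a symmetric product kernel $K=k\otimes k$. The first coordinate in Theorem 3.5 then converges to $\sqrt{\pi/2}\,(\int k^2)Z_1Z_2$, with $Z_1,Z_2$ independent standard normal.

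*Example 3.3* Condition (A6) cannot be dropped, even for bounded fields. Following Janson (1988), let $X_{ij}=\cos(U_i+jU_i')$ with independent uniform angles. Then (A4) and (A5) hold. The rows are independent, and a row sum of length $n$ exceeds $n/2$ with probability of order $1/n$. The limit laws of $n^{-1}\sum_{i,j=1}^nX_{ij}$ are therefore non-normal and have all exponential moments. No law (3.1) has both properties.

## 4 Proofs

Until the end of the proof of Theorem 3.2 we assume (A1) and (A2). Let $\omega$ be a vector of independent random signs and $Z$ a standard normal vector, both independent of $A$. Put $D=\operatorname{diag}(\omega)$ and $y^\pm=\mathbf 1\pm\omega$.

Let $\mathcal G_\pm$ be generated by $\omega$ and the entries $A_{ij}$ with $\omega_i=\omega_j=\pm1$. Given $\omega$, these two $\sigma$-fields have mixing coefficient at most $\alpha_n$. A sequence of random variables is *$\pm$-observable* if it differs by $o_P(1)$ from a $\mathcal G_\pm$-measurable sequence. Polynomials in tight $\pm$-observable sequences are $\pm$-observable. The variables

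$$S^\pm:=\tfrac12(y^\pm)^\top Ay^\pm=S\pm R^\top\omega+\tfrac12\omega^\top A\omega\tag{4.1}$$

are $\mathcal G_\pm$-measurable, and $S^\pm-S=O_P(1)$.

**Lemma 4.1** *Let $T$ be a function of $A$ and let $T^\pm$ be $\mathcal G_\pm$-measurable. If $T^\pm-T=O_P(1)$, then $T-\operatorname{med}T=O_P(1)$. The same holds with $o_P(1)$.*

*Proof* Suppose $P(\max_\pm|T^\pm-T|>t)\le\eta\le1/4$. Fix a value of $\omega$ for which this holds conditionally, and let $c=\operatorname{med}T$. Then $P(T^-\le c+t)\ge1/4$, while $P(T^+>c+3t,\ T^-\le c+t)\le\eta$. Hence $P(T^+>c+3t)\le4(\eta+\alpha_n)$, and $P(T>c+4t)\le5\eta+4\alpha_n$. The lower tail is symmetric. □

In particular, $S-\operatorname{med}S$ is tight.

**Lemma 4.2** *Let each of $x,x'$ be either $y^\pm$ or a nonrandom unit vector, and let $H$ be nonrandom with $\|H\|_2\le1$. For $k\ge1$, the variables $x^\top A^kx'$, $\operatorname{tr}A^k$ and $\operatorname{tr}AH$ are $\pm$-observable. All are tight, except possibly $(y^\pm)^\top Ay^\pm$.*

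*Proof* Take the plus sign and write $y=y^+$ and $J=I+D$. Let $E_\omega$ denote expectation given $A$. If $f_i$ is a vector-valued polynomial of degree at most two in $(\omega_j)_{j\ne i}$, then

$$E_\omega\Big|\sum_i\omega_if_i\Big|^2\le3\sum_iE_\omega|f_i|^2,$$

because each monomial arises from at most three values of $i$. The coordinate $(Ay)_i$ does not involve $\omega_i$, and it satisfies $E_\omega(Ay)_i^2=d_i^2$ and $E_\omega(Ay)_i^4\le3d_i^4$. So $|Ay|=O_P(1)$, which gives the tightness. Moreover, for a nonrandom unit vector $x$, each of

$$\|ADA\|_2,\qquad|ADAy|,\qquad(Ay)^\top DAy,\qquad|ADx|,\qquad x^\top DAy\tag{4.2}$$

has conditional second moment at most $C(\sum d_i^4+\max d_i^2)$. Each is therefore $o_P(1)$.

Put $\bar x=Jx$ for nonrandom $x$, and $\bar y=y=J\mathbf 1$. Since $J^2=2J$, the variable $\bar x^\top A(JA)^{k-1}\bar x'$ is a function of $JAJ$, so it is $\mathcal G_+$-measurable. For $k=1$ it differs from $x^\top Ax'$ by $o_P(1)$, by the last two terms of (4.2). For $k\ge2$, first replace $A\bar x,A\bar x'$ by $Ax,Ax'$, and then expand the remaining factors $J$. Every term containing $D$ is $o_P(1)$ by the first three terms of (4.2).

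Likewise $\operatorname{tr}(JA)^k-\operatorname{tr}A^k=O_P(\|ADA\|_2)$ for $k\ge3$. For symmetric $H$,

$$\operatorname{tr}(JAJH)-\operatorname{tr}AH=2\sum_i\omega_i(Ae_i)^\top He_i+\sum_{i\ne j}\omega_i\omega_jA_{ij}H_{ij}$$

has conditional second moment at most $C\|H\|_2^2\max d_i^2$. This treats $\operatorname{tr}AH$, after symmetrizing $H$. With $H=A$ it treats $\operatorname{tr}A^2$. Finally, $\operatorname{tr}A=0$. □

The two halves are nearly independent given $\omega$. To remove this conditioning, we first discard the directions in which the array is not random. Call a sequence of polynomials $c+u^\top z+z^\top Hz$, with $H$ symmetric, *flat* if

$$|u|+\|H\|_2=O_P(1),\qquad\max_i|u_i|+\max_i|He_i|+\sum_iH_{ii}^2=o_P(1).$$

**Lemma 4.3** *There are nonrandom orthogonal projections $P$ and nonrandom symmetric matrices $\bar B$ with the following properties. Put $B=PAP$, $\beta=PR$, $B^\circ=B-\bar B$ and*

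$$\begin{aligned}T_0(z)&=S-\operatorname{med}S+\beta^\top z+\tfrac12(z^\top B^\circ z-\operatorname{tr}B^\circ),\\T_k(z)&=(\beta+Bz)^\top B^{k-1}(\beta+Bz),\qquad k\ge1.\end{aligned}$$

(a) *Each $T_k$ is flat, and $T_k(\pm\omega)$ is $\pm$-observable.*

(b) *$\|\bar B\|\to0$. The variables $\|B^\circ\|_2^2$ and $\operatorname{tr}B^k$, $k\ge2$, differ from bounded constants by $o_P(1)$.*

(c) *For nonrandom $x,H$ with $|x|+\|H\|_2$ bounded, $|\beta^\top x|+|Bx|+\|BH\|_2+|\operatorname{tr}B^\circ H|=o_P(1)$.*

(d) *Under* (A3), $\|A-B\|_2+|R-\beta|+\|\bar B\|_2=o_P(1)$.

*Proof* Let $\Delta=1+\sum d_i^2$ and $\Sigma=E[(A^2+RR^\top)/\Delta]$. Then $\operatorname{tr}\Sigma\le1$ and $\max_i\Sigma_{ii}\to0$. Let $x_1,x_2,\dots$ be orthonormal eigenvectors of $\Sigma$ with decreasing eigenvalues $s_l$, and put $P=I-\sum_{l\le L}x_lx_l^\top$.

First keep $L$ fixed. With $u=\mathbf 1\pm P\omega=y^\pm\mp\sum_{l\le L}(x_l^\top\omega)x_l$, we have

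$$S\pm\beta^\top\omega+\tfrac12\omega^\top B\omega=\tfrac12u^\top Au,\qquad T_k(\pm\omega)=u^\top A(PA)^ku\quad(k\ge1).$$

Expand $u$ and $P$. By Lemma 4.2 these variables, and all $\operatorname{tr}B^k$ with $k\ge1$, are $\pm$-observable. The one term that may fail to be tight is $S^\pm$, and it occurs only as a summand.

Next, $s_lx_{li}^2\le\Sigma_{ii}$ and $E[(|Ax_l|^2+(x_l^\top R)^2)/\Delta]=s_l$. Therefore $\max_i|x_{li}|\,(|Ax_l|+|x_l^\top R|)=o_P(1)$, and so $\max_i(|\beta_i|+|Be_i|)=o_P(1)$. The trace norm of $B-A$ is at most $2L\|A\|$ and $A$ has zero diagonal, so $\sum B_{ii}^2=o_P(1)$ as well. Under (A3), $|Ax_l|+|x_l^\top R|=o_P(1)$, whence $\|A-B\|_2+|R-\beta|=o_P(1)$.

These countably many statements remain true if $L=L_n\to\infty$ slowly enough, which we now assume. Since $E[(B^2+\beta\beta^\top)/\Delta]\le P\Sigma P\le L^{-1}I$, the first three terms in (c) are $o_P(1)$. Lemma 4.1 gives the assertion about $\operatorname{tr}B^k$ in (b), and the same assertion for $\operatorname{tr}A^2$.

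Hence there are events $G$, determined by $A$ and of probability tending to one, on which $\|A\|_2\le C$ and $\max_i|Be_i|+\sum B_{ii}^2\le\eta_n$, where $\eta_n\to0$. Put $\bar B=E(B\mid G)$. For unit $x$ we have $|\bar Bx|\le E(|Bx|\mid G)\to0$ uniformly, so $\|\bar B\|\to0$.

By Lemmas 4.1 and 4.2, $\operatorname{tr}BH=\operatorname{tr}A(PHP)$ differs from a constant by $o_P(1)$. As it is bounded on $G$, the constant can be taken to be $\operatorname{tr}\bar BH$. This completes (c), and the choice $H=\bar B$ completes (b).

Subtracting $\bar B$ changes $T_0(\pm\omega)$ only by a function of $\omega$. Flatness of $T_0$ follows from Jensen's inequality. Flatness of $T_k$ follows from $|(B^k\beta)_i|\le|Be_i||B^{k-1}\beta|$, $|B^{k+1}e_i|\le\|B\|^k|Be_i|$ and $|(B^{k+1})_{ii}|\le\|B\|^{k-1}|Be_i|^2$. This proves (a). Under (A3), $EB=0$ and $E\|B\|_2^2=O(1)$, so $\|\bar B\|_2\to0$. □

**Lemma 4.4** *Write $T=(T_k)_{k\ge0}$. In every joint limit law of $T(Z)$ and $T(-Z)$, the two sequences are independent.*

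*Proof* Let $f,g$ be bounded smooth functions of finitely many coordinates, with bounded derivatives. Put $F(z)=Ef(T(z))$ and $\tilde F(z)=Eg(T(-z))$. By (A1) and Lemma 4.3(a),

$$Ef(T(\omega))g(T(-\omega))=EF(\omega)\tilde F(\omega)+o(1).$$

Let primes denote an independent copy of the array, so that $EF(\omega)\tilde F(\omega)=Ef(T(\omega))g(T'(-\omega))$. By Lemma A.1 we may replace $\omega$ by $Z$ on both sides. It remains to show that $\operatorname{Var}F(Z)\to0$.

At an arbitrarily small cost, insert $\chi=1_{\{\sum d_i^2\le t\}}$ into the expectation defining $F$, with $t$ large. The Gaussian Poincaré inequality then gives

$$\operatorname{Var}F(Z)\le E|\nabla F(Z)|^2\le C\sum_{k,l}E\,\chi\chi'\,|\nabla T_k(Z)^\top\nabla T_l'(Z)|,$$

where the sum is finite. Each gradient has the form $u+HZ$, with $(u,H)=(\beta,B^\circ)$ or $(2B^k\beta,2B^{k+1})$. Given both arrays, the expected absolute inner product is at most

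$$|u^\top u'|+|Hu'|+|H'u|+|\operatorname{tr}HH'|+2\|HH'\|_2 .$$

This is bounded when $\chi\chi'=1$. It is $o_P(1)$ by Lemma 4.3(b) and (c), applied conditionally on one of the two arrays. □

*Proof of Theorem 3.1* We identify the limit of $T(\pm Z)$ and then use Lemma 4.4.

*Step 1: the limit.* Pass to a subsequence along which the constants in Lemma 4.3(b) converge. The traces are the moments of the measure that puts mass $a^2$ at each eigenvalue $a$ of $B$. So the eigenvalues have nonrandom nonzero limits $a_j$, with multiplicities $r_j$. Moreover

$$\|B\|_2^2\to\sum r_ja_j^2+\tau,\qquad\|B^\circ\|_2^2\to\sum r_ja_j^2+\tau^\circ$$

in probability, for constants $\tau,\tau^\circ\ge0$.

Let $U_j$ have as columns orthonormal eigenvectors for the $r_j$ eigenvalues near $a_j$. Along a further subsequence,

$$\big(S-\operatorname{med}S,\ |\beta|^2,\ (a_j^{-1}U_j^\top\beta)_j\big)\xrightarrow{d}\Big(S_\infty,\ V+\sum_ja_j^2|b_j|^2,\ (b_j)_j\Big),$$

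with $V\ge0$ and $b_j\in\mathbf R^{r_j}$. Let $Z_j\in\mathbf R^{r_j}$ and $Z',Z''\in\mathbf R$ be standard normal, independent of each other and of these limits. Put $Q_j=|b_j|^2$ and $Q_j^\pm=|b_j\pm Z_j|^2$. Then $T(Z)$ and $T(-Z)$ converge jointly to

$$\begin{aligned}T_0^\pm&=S_\infty+\sum_j\Big(\pm a_jb_j^\top Z_j+\frac{a_j}2(|Z_j|^2-r_j)\Big)\pm\sqrt V\,Z'+\sqrt{\tau^\circ/2}\,Z'',\\T_1^\pm&=\sum_ja_j^2Q_j^\pm+V+\tau,\qquad T_k^\pm=\sum_ja_j^{k+1}Q_j^\pm\quad(k\ge2).\end{aligned}\tag{4.3}$$

To verify this, let $P_J$ project onto the orthogonal complement of the columns of $U_1,\dots,U_J$. Up to $o_P(1)$ in Hilbert–Schmidt norm,

$$B^\circ=\sum_{j\le J}a_jU_jU_j^\top+P_JB^\circ P_J,$$

and the last matrix has spectral norm at most $|a_{J+1}|+o_P(1)$. The same holds for $B$. Given $A$, the vectors $U_j^\top Z$ and $P_JZ$ are independent, and the former produce the terms with $j\le J$.

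Now let $n\to\infty$ and then $J\to\infty$. By Lemma A.2 and the Cramér–Wold device, the remaining linear and quadratic parts of $T_0$ become conditionally independent normal variables with variances $V$ and $\tau^\circ/2$. The remaining part of $T_1$ has conditional mean tending to $V+\tau$ and conditional variance tending to zero. The remaining part of $T_k$, $k\ge2$, vanishes. This proves (4.3).

The variables $T_k^\pm$, $k\ge3$, are the moments of the finite measure with mass $a_j^4Q_j^\pm$ at $a_j$. So $T^\pm$ determines $Q^\pm=(Q_j^\pm)_j$, and then $V$. By Lemma 4.4, $T^+$ and $T^-$ are independent. Hence $V$ is independent of itself and is constant.

*Step 2: the $Q_j$ are independent noncentral chi-square variables.* For $f,g\ge0$ put $s=f/(1+2f)$ and $t=g/(1+2g)$, so that

$$1-s-t=\frac{1+f+g}{(1+2f)(1+2g)}.$$

For fixed $b\in\mathbf R^r$ and a standard normal $Z\in\mathbf R^r$, a Gaussian integration gives

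$$Ee^{-(f|b+Z|^2+g|b-Z|^2)/2}=\big[(1+2f)(1+2g)(1-s-t)\big]^{-r/2}\exp\Big(-\frac{(s+t)|b|^2}{2(1-s-t)}\Big).\tag{4.4}$$

For $w\in[0,1)^J$ define

$$\Psi(w)=E\prod_{j\le J}(1-w_j)^{-r_j/2}\exp\Big(-\frac{w_jQ_j}{2(1-w_j)}\Big).$$

By (4.4), the independence of $Q^+$ and $Q^-$ gives

$$\Psi(s+t)=\Psi(s)\Psi(t),\qquad s,t\in[0,1/2)^J.$$

As $\Psi$ is continuous and positive, $\Psi(w)=\exp(-\sum\delta_jw_j/2)$ for some real numbers $\delta_j$. Substituting $u_j=w_j/(1-w_j)$, we obtain

$$Ee^{-\sum u_jQ_j/2}=\prod_{j\le J}(1+u_j)^{-r_j/2}\exp\Big(-\frac{\delta_ju_j}{2(1+u_j)}\Big),\qquad u_j\ge0.\tag{4.5}$$

We must show that $\delta_j\ge0$. The Laplace transform of a positive measure is singular at its abscissa of convergence (Widder 1941, Chap. II, Theorem 5b). So the one-variable case of (4.5) remains true for $-1<u_j<0$, where its left side is at least one. If $\delta_j<0$, its right side would tend to zero as $u_j\downarrow-1$, a contradiction.

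Thus the $Q_j$ are as in (3.1). Since $\sum a_j^2Q_j<\infty$ almost surely, (4.5) with $u_j=a_j^2$ gives $\sum a_j^2\delta_j<\infty$.

*Step 3: the remainder is normal and independent of the $Q_j$.* The series $\frac12\sum a_j(Q_j-r_j-\delta_j)$ converges in $L^2$. Let $Y$ be $S_\infty$ minus this series. By (4.3),

$$Y^\pm:=T_0^\pm-\frac12\sum_ja_j(Q_j^\pm-2r_j-\delta_j)=Y\pm\sqrt V\,Z'+\sqrt{\tau^\circ/2}\,Z''$$

is a function of $T^\pm$. Let $\phi$ be the characteristic function of $Y$. Independence of $Y^+$ and $Y^-$ gives

$$\phi(s+t)=\phi(s)\phi(t)e^{-\sigma^2st},\qquad\sigma^2:=V-\tau^\circ/2 .$$

So $\phi(t)e^{\sigma^2t^2/2}$ is continuous and multiplicative. As $\phi$ is a characteristic function, it follows that $\sigma^2\ge0$ and $Y\sim N(c,\sigma^2)$.

Finally, $Y^+$ is independent of $Q^-$. Integrating out $Z'$, $Z''$ and the $Z_j$, we find that $E\exp(\mathrm itY-\frac12\sum_{j\le J}u_jQ_j)$ factorizes for all real $t$ and all $u\in[0,1)^J$. Hence $Y$ is independent of $(Q_j)$, and $S_\infty$ has the form (3.1).

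For the converse, take independent variables $\zeta_{ik}\sim N(0,1)$ and $\eta_{ij}\sim N(m_j/\sqrt N,I_{r_j})$ with $|m_j|^2=\delta_j$, and put

$$A_{ik}=\frac{2c_J}{N^2}+\frac{\sqrt2\,\sigma}N\zeta_{ik}+\frac1N\sum_{j\le J}a_j\eta_{ij}^\top\eta_{kj}\quad(i<k),\qquad c_J=c-\frac12\sum_{j\le J}a_j\delta_j .$$

As $N\to\infty$, the sum converges to (3.1) truncated at $J$. Condition (A2) holds, with limits of $\sum d_i^2$ that are tight in $J$. Now let $J\to\infty$ slowly. □

*Proof of Theorem 3.2* By Lemma 4.3(d), we may replace $B$ and $\beta$ by $A$ and $R$ in Step 1 above, and $\tau^\circ=\tau$. Since $ES=0$ and $ES^2$ is bounded, no centring is needed and $c=0$. Also

$$\widehat V\xrightarrow{d}V+\sum a_j^2Q_j-\tfrac12\Big(\tau+\sum r_ja_j^2\Big)=\sigma^2+\sum a_j^2(Q_j-r_j/2).$$

This proves (i) and (ii).

The characteristic function of (3.1) is

$$e^{\mathrm ict-\sigma^2t^2/2}\prod_j(1-\mathrm ita_j)^{-r_j/2}\exp\Big(-\frac{\mathrm itr_ja_j}2-\frac{\delta_ja_j^2t^2}{2(1-\mathrm ita_j)}\Big).$$

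Its logarithmic derivative is meromorphic, with poles exactly at the points $-\mathrm i/a_j$ and residues $-r_j/2$. So the law determines the pairs $(a_j,r_j)$. Each of the three final statements says that the sum in (3.1) is empty for every subsequential limit. □

*Proof of Theorem 3.3* By Theorem 3.2 we may work with a subsequential limit, which we again denote by $(S,\widehat V)$. Rescale it so that $ES^2=1$. Put $a=|a_1|$ and $\Xi=\widehat V-1=\sum a_j^2(Q_j-EQ_j)$. Then $E\Xi^2\le4a^2$. It suffices to show that

$$\pi:=P\big(|S|\ge z(1+\Xi)_+^{1/2}+C_\gamma a\big)\le\gamma .$$

If $a=0$, then $S$ is standard normal, $\Xi=0$, and equality holds.

Let $a>0$. We have $(1+\Xi)_+^{1/2}\ge1+\Xi/2-\Xi^2/2$ and $P(z\Xi^2/2>a)\le2za$. Each of $\pm S-z\Xi/2$ is a centred Gaussian polynomial of degree two. Its standard deviation lies in $[1-za,1+za]$, and its matrix has norm at most $a+za^2$. For $a\le\min(1,1/(2z))$ and $C_\gamma\ge C_0\ge1$, Lemma A.2 gives

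$$\pi\le2\Big(1-\Phi\Big(\frac{z+(C_0-1)a}{1+za}\Big)\Big)+C_1a,$$

where $C_1$ depends only on $z$.

The right side equals $\gamma$ at $a=0$, and its derivative there is negative once $C_0$ is large. Fix such a $C_0$. Then $\pi\le\gamma$ for $a\le a_0$, where $a_0>0$ depends only on $\gamma$. For $a>a_0$, Chebyshev's inequality gives $\pi\le\gamma$ if $C_\gamma\ge\gamma^{-1/2}/a_0$. □

Two more lemmas are needed for Theorem 3.4. The argument for the first assertion below is that of Bradley (1993).

**Lemma 4.5** *Under* (A4), *choose $q_0$ with $\varphi_\times(q_0)\le1/12$. For $k=q_0$, the two $\sigma$-fields in* (1.2) *have maximal correlation at most $1/2$.*

*Consequently, let $M_{ij}$ be centred, square integrable and $\mathcal B(I_i\times J_j)$-measurable, where the sets $I_i$ are at mutual distances at least $q_0$, and so are the sets $J_j$. In the notation* (4.1), *for Lipschitz $f$,*

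$$E\operatorname{Var}(f(S^+)\mid\omega)\le E(f(S^+)-f(S^-))^2,\qquad ES^2\le4E|R|^2.\tag{4.6}$$

*Proof* It suffices to consider finite sets and bounded standardized variables, with correlation $r$ say. Add up the translates of each variable by $(l\ell,l\ell)$, $l=1,\dots,L$, and divide by $\sqrt L$. For large $\ell$, the two sums have mixing coefficient at most $\varphi_\times(q_0)$. As $\ell\to\infty$, the $L$ translated pairs become independent by (A4). Letting $L\to\infty$ afterwards, we obtain a normal pair with correlation $r$. Its quadrant probability gives $|\arcsin r|/(2\pi)\le1/12$, so $|r|\le1/2$.

Two variables with correlation at most $1/2$ satisfy $\operatorname{Var}\xi+\operatorname{Var}\eta\le2\operatorname{Var}(\xi-\eta)$. Apply this given $\omega$ and use the symmetry $\omega\mapsto-\omega$. This gives the first inequality in (4.6). For the second, take $f(x)=x$ and note that $S=E_\omega S^+$ and $S^+-S^-=2R^\top\omega$. □

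A *step function* is a finite linear combination of indicators of bounded rectangles. For such a function $w$, let $\kappa_l$ be the singular values of the integral operator with kernel $w$, so that $\sum\kappa_l^2=\int w^2$.

**Lemma 4.6** *Let $F$ be a square integrable stationary field. There is a random decreasing sequence $(s_k(F))$ with the following property. For every step function $w$, as $\min(m_1,m_2)\to\infty$, the singular values of*

$$M=(m_1m_2)^{-1/2}\big(w(i/m_1,j/m_2)F_{ij}\big)$$

*converge in probability to the numbers $s_k(F)\kappa_l$, arranged in decreasing order. If $M'$ is formed in the same way from $F_{i,j+\ell}$, where $\ell$ may depend on $(m_1,m_2)$, then $\|MM^\top-M'M'^\top\|=o_P(1)$.*

*Proof* First let $F$ be bounded. Up to $o(1)$, $\operatorname{tr}(MM^\top)^r$ is a fixed linear combination of averages of

$$F_{i_1j_1}F_{i_2j_1}F_{i_2j_2}\cdots F_{i_rj_r}F_{i_1j_r}$$

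over growing boxes in $\mathbf Z^{2r}$. By Lemma A.3, all these averages have the same limit $\tau_r$. Hence $\operatorname{tr}(MM^\top)^r\to\tau_r\sum_l\kappa_l^{2r}$.

Decreasing nonnegative sequences in a ball of $\ell^2$ form a compact subset of $\ell^4$, and they are determined by their power sums of orders $4,6,\dots$. Taking $w=1_{(0,1]^2}$ therefore defines $(s_k)$, with $\tau_r=\sum s_k^{2r}$ for $r\ge2$. The first claim follows for every $w$.

The traces of $(MM^\top)^2$, $(M'M'^\top)^2$ and $MM^\top M'M'^\top$ have the same limit. This proves the second claim.

For general $F$, truncation changes $M$ by a matrix whose expected squared Hilbert–Schmidt norm is uniformly small. Singular values are 1-Lipschitz in that norm, so both claims pass to the limit. □

*Proof of Theorem 3.4* By (A5),

$$E\Big(\sum c_{ij}X_{ij}\Big)^2\le C\sum c_{ij}^2,\qquad ES_{\mathbf b}(w)^2\to v^2\int w^2 .\tag{4.7}$$

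By approximation and the Cramér–Wold device, it suffices to treat one step function $w$ along one sequence $\mathbf b=\mathbf b_n$.

*Step 1: blocking.* Divide the lattice into $p\times p$ blocks. Let $X^{(p)}$ be the stationary field of block sums divided by $p$. Let $M$ be the matrix of Lemma 4.6 with $F=X^{(p)}$ and $m_k=b_k/p$.

For fixed $p$, the sum of the entries of $M$ differs from $S_{\mathbf b}(w)$ by $o(1)$ in $L^2$. Each of its row sums is a combination of boundedly many sums over line segments. By (A6) and stationarity, the variables $b_1d_i^2$ for the $O(b_1)$ rows are therefore uniformly integrable. The same holds with $b_2$ for the columns. Hence $\max d_i=o_P(1)$, and $\sum d_i^2$ is uniformly integrable.

Let $\check M$ be obtained by omitting the last $q=\lfloor\sqrt p\rfloor$ rows and columns of sites from each block. Its coefficient $\alpha_n$ is at most $\varphi_\times(q)$. By (4.7), for both matrices,

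$$ES^2+\sum Ed_i^2\le C,\qquad\|E(A^2+RR^\top)\|\le Cp/\min(b_1,b_2),$$

and for their difference $ES^2+\sum Ed_i^2\le Cq/p$.

So if $p=p_n\to\infty$ slowly enough, $\check M$ satisfies (A1)–(A3), and the conclusions of Theorem 3.2 carry over to $M$. In Steps 2 and 3 we take $p_n$ so slow that the countably many conclusions of Lemma 4.6 used there also persist.

*Step 2: the eigenvalues.* Take first $w=1_{(0,1]^2}$ and a sequence $\mathbf b_n$ along which $S_{\mathbf b}(w)$ converges in law. Let $p_n$ run slowly through all large integers. The limit law determines the limiting eigenvalues. Hence the singular values of $M$ converge in probability to nonrandom limits $\lambda_k$.

These singular values differ from $s_k(X^{(p_n)})$ by $o_P(1)$. So $s_k(X^{(p)})\to\lambda_k$ in probability as $p\to\infty$. By Lemma 4.6, for every $w$ and every sequence $\mathbf b_n$, the limiting singular values of $M$ are the numbers $\lambda_k\kappa_l$.

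*Step 3: the noncentralities vanish.* Work along a subsequence as in Theorem 3.2. Let $a>0$ be a limiting singular value, of multiplicity $r$. Let $U$ and $U'$ contain the corresponding left and right singular vectors. Write $Q_\pm$ and $\delta_\pm$ for the quantities attached to the eigenvalues $\pm a$. Then

$$a^{-2}|U^\top M\mathbf 1|^2+a^{-2}|U'^\top M^\top\mathbf 1|^2\xrightarrow{d}Q_++Q_-,\tag{4.8}$$

and the limit has mean $2r+\delta_++\delta_-$. We show that every limit law of the first term has mean at most $r$. By symmetry the same holds for the second term, and so $\delta_\pm=0$.

Let $M_1=M,M_2,\dots$ be built from consecutive disjoint translates of the columns, with the same rows and weights. By Lemma 4.6, $\|M_kM_k^\top-MM^\top\|=o_P(1)$. Along a further subsequence, the vectors $a^{-1}U^\top M_k\mathbf 1$ converge jointly in law to vectors $c_k\in\mathbf R^r$. The spectral projections of $M_kM_k^\top$ near $a^2$ differ from $UU^\top$ by $o_P(1)$. So the $|c_k|$ are identically distributed, by stationarity.

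For fixed signs $\omega_1,\dots,\omega_L$, Step 1 applies equally to the matrix $L^{-1/2}(\omega_1M_1,\dots,\omega_LM_L)$. Its sum has variance bounded independently of $L$ and of the signs. Its left spectral projection near $a$ is again $UU^\top+o_P(1)$. By (4.8) for this matrix, $|L^{-1/2}\sum\omega_kc_k|^2$ is stochastically dominated by a chi-square variable with $2r$ degrees of freedom and noncentrality at most $C/a^2$. Thus

$$\sup_{L,\omega}E\exp\Big(\frac t2\Big|L^{-1/2}\sum_{k\le L}\omega_kc_k\Big|^2\Big)<\infty\qquad(t<1).\tag{4.9}$$

Let $g_L$ be the largest eigenvalue of $L^{-1}\sum_{k\le L}c_kc_k^\top$, and let $e$ be a corresponding unit eigenvector. The variables $g_L$ are uniformly integrable, and $L^{-1}\max_{k\le L}|c_k|^2=o_P(1)$.

Now take the signs at random. If $g_L\to g$ in law along a subsequence, Lindeberg's theorem, applied given the $c_k$, shows that $L^{-1/2}\sum\omega_ke^\top c_k$ converges in law to $\sqrt g\,Z_0$, with $Z_0$ independent of $g$. By (4.9), $E\exp(tgZ_0^2/2)<\infty$ for all $t<1$. This forces $g\le1$ almost surely. Hence $E|c_1|^2\le r\limsup_LEg_L\le r$, as required.

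Since $(Q_+-Q_-)/2$ is now distributed as a sum of $r$ products of independent standard normal variables, every limit law of $S_{\mathbf b}(w)$ is that of

$$\sigma_wZ_0+\sum_{k,l}\lambda_k\kappa_lZ_{kl}Z_{kl}',\tag{4.10}$$

with all the variables independent and standard normal.

*Step 4: the normal part.* Fix $p$ with $q\ge q_0$, and let $S$, $S^\pm$ and $R$ refer to $\check M$. Take $f(x)=(|x|-t)_+$. By (4.7), $E(f(S^+)\mid\omega)\le C/t$. Jensen's inequality and (4.6) give

$$Ef(S)^2\le Ef(S^+)^2\le Ct^{-2}+4E\big[(R^\top\omega)^2;\ \max\nolimits_\pm|S^\pm|>t\big].$$

The last event has probability at most $Ct^{-2}$.

Replacing $\check M$ by $M$ changes $R^\top\omega$ by a variable with second moment at most $Cq/p$. For $M$, the variables $(R^\top\omega)^2$ are uniformly integrable, by Step 1 and the bound $E_\omega(R^\top\omega)^4\le3|R|^4$. Therefore

$$\lim_{t\to\infty}\limsup_nE(|S_{\mathbf b}(w)|-t)_+^2\le Cq/p .$$

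As $p$ is arbitrary, $S_{\mathbf b}(w)^2$ is uniformly integrable. By (4.7), $\sigma_w^2=(v^2-\sum\lambda_k^2)\int w^2$. The singular value decomposition of $w$ now shows that (4.10) has the law of $\mathcal X(w)$.

*Step 5: an ergodic shift.* Suppose that the shift in $j$ is ergodic, and let $F$ be a truncation of $X$. Compute $\tau_2$ along boxes with $m_2$ much larger than $m_1=m$. The mean ergodic theorem gives

$$E\sum_ks_k(F)^4=\lim_mm^{-2}\sum_{i,i'\le m}(EF_{i0}F_{i'0})^2 .$$

As $F\to X$ in $L^2$, the right side tends to zero by (A5). So $s_1(X)=0$. Forming block sums multiplies a spectral norm by at most $p$, so $s_1(X^{(p)})=0$ for all $p$. Hence $\lambda_1=0$. □

*Proof of Theorem 3.5* Put $b=\sqrt{|\mathbf n|h^2}$, $K_{\mathbf i}=K(\mathbf u_{\mathbf i})$ and $\mathbf z_{\mathbf i}=\mathbf z(\mathbf u_{\mathbf i})$. Fix $\mathbf v\in\mathbf R^3$. At $\mathbf r=\mathbf r_0+\mathbf v/b$ the residuals are $\varepsilon_{\mathbf i}+t_{\mathbf i}$. Uniformly on the support of $K$,

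$$t_{\mathbf i}=\tfrac12h^2\mathbf u_{\mathbf i}^\top m''(\mathbf x_0)\mathbf u_{\mathbf i}+o(h^2)-\mathbf v^\top\mathbf z_{\mathbf i}/b=O(1/b).$$

Up to a term free of $\mathbf v$, the criterion (2.1) equals $-\mathbf v^\top\mathbf G+\sum W_{\mathbf i}$, where

$$\mathbf G=b^{-1}\sum K_{\mathbf i}\mathbf z_{\mathbf i}\psi(\varepsilon_{\mathbf i}),\qquad W_{\mathbf i}=K_{\mathbf i}\int_0^{t_{\mathbf i}}\big(\psi(\varepsilon_{\mathbf i}+s)-\psi(\varepsilon_{\mathbf i})\big)\,ds .$$

By (A8), with $c_{\mathbf n}$ free of $\mathbf v$,

$$\sum EW_{\mathbf i}=\frac\mu2\mathbf v^\top\mathbf U\mathbf v-\frac\mu2bh^2\mathbf v^\top\mathbf M+c_{\mathbf n}+o(1).$$

Also $0\le W_{\mathbf i}\le Cb^{-1}D_{\mathbf i}(C/b)$. Split the sites into the $q_0^2$ cosets of $q_0\mathbf Z^2$, and apply the second inequality of (4.6) to the centred $W_{\mathbf i}$ on each coset. Only pairs of sites on a common line contribute to the bound, so (A9) gives

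$$\operatorname{Var}\sum W_{\mathbf i}\le Cb^{-2}\big(b^2\,o(1)+b^3\,o(1/b)\big)=o(1).$$

By Theorem 3.4, $\mathbf G$ converges in law to $\mathcal X(K\mathbf z)$. Here we have moved the centre of the window to a lattice point, which by (4.7) changes $\mathbf G$ by $o_P(1)$.

The criterion is convex in $\mathbf v$. At each $\mathbf v$ it differs by $o_P(1)$ from a quadratic with positive definite matrix $\mu\mathbf U$ and a tight linear term. In this situation the two minimizers differ by $o_P(1)$ (Hjort and Pollard 1993). Hence

$$b(\widehat{\mathbf r}-\mathbf r_0)=\mu^{-1}\mathbf U^{-1}\mathbf G+\tfrac12bh^2\mathbf U^{-1}\mathbf M+o_P(1),$$

which proves the theorem. □

## Appendix

The first lemma is the invariance principle for polynomials with small influences (Rotar' 1979; see Mossel 2010 for the vector form). That principle concerns multilinear polynomials. The diagonal terms add $\sum H_{ii}(Z_i^2-1)$, which is negligible for flat polynomials, and random coefficients are handled by conditioning.

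**Lemma A.1** *Let $\mathbf q_n$ be a vector of a fixed number of flat polynomials, with coefficients independent of $\omega$ and $Z$. For every bounded Lipschitz $f$, $Ef(\mathbf q_n(\omega))-Ef(\mathbf q_n(Z))\to0$.*

The second is a special case of the Malliavin–Stein bound (Nourdin and Peccati 2012, Chap. 5). The Stein kernel is $(u+HZ)^\top(u+HZ/2)$, and its variance is $\frac94|Hu|^2+\frac12\operatorname{tr}H^4\le\frac94\|H\|^2s^2$.

**Lemma A.2** *Let $F=u^\top Z+\frac12(Z^\top HZ-\operatorname{tr}H)$ with $H$ symmetric, and suppose that $s^2=|u|^2+\frac12\|H\|_2^2>0$. Then*

$$\sup_x|P(F\le sx)-\Phi(x)|\le\frac{3\|H\|}{2s}.$$

*The bound extends by approximation to infinitely many variables.*

The third is due to Austin (2010).

**Lemma A.3** *Let $T_1,\dots,T_k$ be commuting probability-preserving actions of $\mathbf Z^r$, and let $f_1,\dots,f_k$ be bounded. For any Følner sets $I_n\subset\mathbf Z^r$, the averages $|I_n|^{-1}\sum_{\mathbf j\in I_n}\prod_lf_l\circ T_l^{\mathbf j}$ converge in $L^2$ to a limit that does not depend on the choice of $(I_n)$.*
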